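\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\uu}{\underline{u}}
\newcommand{\ts}{\rightsquigarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{A two-scale criterion for the convergence of stochastic optimal control problems, with an application to climate equations}
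\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider control problems with two time scales in which the control adds a drift to the noise. Flandoli, Guatteri, Pappalettera and Tessitore proved that optimal costs and controls converge when the uncontrolled slow variable converges in probability. We replace this hypothesis by a condition of convergence in law that is necessary and sufficient. The fast variable is assumed to equidistribute with respect to a fixed measure. The costs and the Hamiltonian are continuous in the state, the costs are bounded for one control action, and the running cost is at least quadratic in the drift. The optimal costs converge for all such data exactly when the slow variable converges in law jointly with the noise, resolved according to the fast variable, and the limit noise has the martingale representation property. Controls of the limit problem are functions of the fast variable. If the Hamiltonian has a continuous minimizer, the optimal controls converge in a two-scale sense. The result applies to non-exploding climate models with finitely many slow modes forced quadratically by the fast ones, where convergence in probability fails in general.
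\end{abstract}

\maketitle

\section{Introduction}

We study stochastic optimal control problems indexed by a small parameter $\e$. The state $X^\e$ is an adapted functional of a cylindrical Wiener process $W$, and the control adds a drift to $W$. What must be known about the uncontrolled system in order to pass to the limit in the optimal costs and controls?

Flandoli, Guatteri, Pappalettera and Tessitore \cite[Theorem 4.2]{FGPT} gave a sufficient condition: $X^\e_t\to\hat X_t$ in probability for every $t$, where $\hat X$ solves an equation driven by the same $W$. Their costs are bounded and Lipschitz in the state and quadratic in the control, and their Hamiltonian has a minimizer satisfying a Lipschitz condition. Their hypothesis holds for Wong--Zakai approximations. It fails when the fast variables produce a limit noise independent of $W$, which is common in stochastic model reduction. Convergence in law of $X^\e$ alone is not a substitute for it (Section \ref{sec:fast}).

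We find the exact condition. Let $\zeta^\e$ be a fast variable that equidistributes with respect to a measure $\mu$. One has to follow $X^\e$ together with the martingales $\int\la\varphi(\zeta^\e),dW\ra$, whose limit is a white noise $B$ in time and in the fast variable. For the data of Assumption \ref{ass:data}, Theorem \ref{thm:main} shows that all optimal costs converge if and only if this joint convergence in law holds and $B$ has the martingale representation property. The theorem of \cite{FGPT} is recovered when $\zeta^\e$ is constant.

As in \cite{FGPT}, we use quadratic backward stochastic differential equations (BSDEs) and BMO martingales. There, the two BSDEs are driven by the same noise and can be subtracted. Ours live on different probability spaces. We approximate the martingale integrand of the limit BSDE by a continuous function of finitely many observations, evaluate this function on the $\e$-system, and run the $\e$-equation forward in time. The resulting process almost reaches the terminal datum. Stopping it when it leaves a bounded interval gives BMO estimates that are uniform in the approximation. The argument needs no Markov property, no nondegeneracy and no regularity of the value function.

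\subsection{The climatic model}

Our motivation is the following system, with slow variable in $\R^d$ and fast variable in a Hilbert space $H$:
\begin{equation}\label{eq:climate}
\begin{cases}
dX^\e_t=\big[b(X^\e_t,\zeta^\e_t)+\e^{-1/2}f(X^\e_t,\zeta^\e_t)\big]dt, & X^\e_0=x_0,\\[2pt]
d\zeta^\e_t=\big[-\e^{-1}\zeta^\e_t+\e^{-1/2}q(X^\e_t,\zeta^\e_t)\big]dt+\e^{-1/2}G\,dW_t, & \zeta^\e_0=0.
\end{cases}
\end{equation}
Here $G$ is Hilbert--Schmidt, $\mu=\mathcal N(0,\frac12GG^*)$, and
\[
f(x,y)=\sigma(x)y+\beta(x)[y,y]-\int_H\beta(x)[w,w]\,\mu(dw),
\]
with $\sigma(x)$ linear and $\beta(x)$ bilinear. Systems of this type go back to Majda, Timofeyev and Vanden-Eijnden \cite{MTV}. The climatic models of \cite{FGPT} have $\beta=0$, and their fast variable is $\e^{-1/2}\zeta^\e$. For a decoupled fast variable and constant $\beta$, Assing, Flandoli and Pappalettera \cite[Theorem 2.2]{AFP} prove convergence in law of $X^\e$, and convergence in probability if $\beta=0$. The term $\beta$ is the forcing of the climate by interacting weather modes. It produces new Brownian motions in the limit.

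\subsection{The controlled model}

Let the control act on the fast equation, through the substitution of $dW_t+r(t,X^\e_t,\zeta^\e_t,u_t)dt$ for $dW_t$. Under local regularity and non-explosion (Assumption \ref{ass:climate}), and for the data of Assumption \ref{ass:data}, we prove the following.
\begin{enumerate}
\item[i)] The optimal costs converge to that of a reduced problem whose controls $v_t(y)$ are functions of the fast variable. They enter the reduced equation through the drift
\[
\int_H\big(\sigma(\hat X_t)+\beta(\hat X_t)[y,\cdot\,]\big)\,G\,r(t,\hat X_t,y,v_t(y))\,\mu(dy).
\]
\item[ii)] If the Hamiltonian has a continuous minimizer, the optimal feedback controls converge in a two-scale sense.
\item[iii)] If in addition $r$ is continuous and the minimization is well posed, every asymptotically optimal family of controls converges, and so do the controlled trajectories.
\end{enumerate}
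The dependence on $y$ matters. In Section \ref{sec:fast} the limit cost is strictly lower than the one obtained by first reducing the equation and then controlling its noise.

Several strands of earlier work are close to ours. On a fixed probability space, stability of quadratic BSDEs is well understood \cite{Ko,BC,BH,HS}, and we claim no novelty for merely relaxing the Lipschitz conditions of \cite{FGPT}. For Lipschitz BSDEs, \cite{BDM,PPS} allow the driving martingale to vary, with a generator that converges along with it. Here the limit noise has more components than $W$, and the generator is averaged together with the oscillations of its argument. Such averaged nonlinearities, and correctors for the gradient, are known from homogenization in finite-dimensional Markovian settings \cite{BHP,GP,De}. For running costs of the form $l_0(x)+|u|^2/2$, Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} reduce slow-fast control problems by a logarithmic transformation, and show that the optimal feedback keeps oscillating. We also borrow the idea of two-scale convergence \cite{Ng,Al}, occupation measures \cite{Ku} and martingale measures \cite{EM}. To our knowledge, neither direction of the criterion in Theorem \ref{thm:main}, nor its application to \eqref{eq:climate} with general costs, was known. We do not obtain rates, and we do not treat unbounded terminal costs.

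\section{The general framework}

\subsection{Settings}

Let $H$ be a real separable Hilbert space and let $K,S,U$ be Polish spaces. They carry the noise, the slow variable, the fast variable and the control actions, respectively. Fix $T>0$ and a Borel probability measure $\mu$ on $S$. Put $\HH=L^2(S,\mu;H)$, with norm $\|\cdot\|$. Let $W$ be a cylindrical Wiener process on $H$, defined on $(\Omega,\F,\PP)$, with augmented natural filtration $(\F_t)$. Limits $\e\to0$ are taken along an arbitrary fixed sequence.

For a cylindrical Wiener process $N$, which will be clear from the context, we write
\[
\EE_t(\theta)=\exp\Big(\int_0^t\la\theta_s,dN_s\ra-\frac12\int_0^t|\theta_s|^2ds\Big).
\]

\subsection{State processes}

Let $X^\e$ and $\zeta^\e$ be progressively measurable processes with values in $K$ and $S$. They need not solve any equation.

\begin{Assumption}\label{ass:erg}
For all $t\le T$ and $\phi\in C_b(S)$, $\int_0^t\phi(\zeta^\e_s)\,ds\to t\int_S\phi\,d\mu$ in probability.
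\end{Assumption}

This is automatic if $S$ is a single point. For $\varphi\in C_b(S;H)$ define
\[
M^\e_t(\varphi)=\int_0^t\la\varphi(\zeta^\e_s),dW_s\ra .
\]

\begin{definition}
A \emph{reduced model} is a pair $(\hat X,B)$ on a complete probability space $(\hat\Omega,\hat\F,\hat\PP)$ with the following properties. The process $\hat X$ is continuous and $K$-valued. The process $B$ is a cylindrical Wiener process on $\HH$ with respect to $(\hat\F_t)_{t\le T}$, the usual augmentation of the filtration generated by $(\hat X,B)$.
\end{definition}

An \emph{observation} is a finite list $(t_i,\varphi_i)_{i\le k}$ in $[0,T]\times C_b(S;H)$. It determines the vectors
\[
\Pi^\e=\big(X^\e_{t_i},M^\e_{t_i}(\varphi_i)\big)_{i\le k},\qquad
\hat\Pi=\big(\hat X_{t_i},B_{t_i}(\varphi_i)\big)_{i\le k}.
\]
Our criterion consists of two conditions on the uncontrolled systems.
\begin{itemize}
\item[(L)] For every observation, $\Pi^\e\to\hat\Pi$ in law.
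\item[(R)] Every $\xi\in L^2(\hat\F_T)$ equals $\hat\E\xi+\int_0^T\la Z_t,dB_t\ra$ for some progressive $Z\in L^2(\hat\Omega\times[0,T];\HH)$.
\end{itemize}
Condition (R) holds, for example, if $\hat X$ is adapted to the filtration of $B$.

\subsection{The control problems}

The data are Borel maps $l:[0,T]\times K\times S\times U\to\R$ and $r:[0,T]\times K\times S\times U\to H$, and a functional $h$ of the slow path. The Hamiltonian is
\[
\psi(t,x,y,z)=\inf_{u\in U}\big\{l(t,x,y,u)+\la z,r(t,x,y,u)\ra\big\},\qquad z\in H.
\]

\begin{Assumption}\label{ass:data}
\leavevmode
\begin{enumerate}
\item There are $c,m>0$ and $u_\star\in U$ such that $l\ge m|r|^2-c$ and $l(\cdot,u_\star)\le c$.
\item For each $u$, the maps $l$ and $r$ are continuous in $(t,x,y)$. Moreover $\psi$ is continuous.
\item $h(X)$ is a bounded continuous function of finitely many values $X_{t_1},\dots,X_{t_k}$.
\end{enumerate}
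\end{Assumption}

\begin{example}\label{ex:track}
We call \emph{tracking data} those with $U=H$, $r=u$ and $l=\frac12|u-\varphi(t,y)|^2$, where $\varphi\in C_b([0,T]\times S;H)$, and with $h$ as in (3). They satisfy Assumption \ref{ass:data}, and $\psi=\la z,\varphi(t,y)\ra-\frac12|z|^2$.
\end{example}

Given a progressive $U$-valued process $u$, put $\theta_t=r(t,X^\e_t,\zeta^\e_t,u_t)$. We call $u$ \emph{admissible} if $\int_0^T|\theta_t|^2dt<\infty$ a.s.\ and $\E\EE_T(\theta)=1$. Then $W-\int_0^\cdot\theta_t\,dt$ is a Wiener process under $\PP^u=\EE_T(\theta)\PP$. We set
\[
J^\e(u)=\E^u\Big[\int_0^Tl(t,X^\e_t,\zeta^\e_t,u_t)\,dt+h(X^\e)\Big]\in(-\infty,\infty],\qquad V^\e=\inf_uJ^\e(u).
\]

A \emph{field} is a map $(\omega,t,y)\mapsto v_t(y)$ that is measurable for the product of the $(\hat\F_t)$-progressive $\sigma$-algebra and the Borel $\sigma$-algebra of $S$. Square integrable $H$-valued fields are identified with square integrable progressive $\HH$-valued processes.

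A control of the reduced problem is a $U$-valued field $v$. Put $\theta_t(y)=r(t,\hat X_t,y,v_t(y))$. We call $v$ admissible if $\int_0^T\|\theta_t\|^2dt<\infty$ a.s.\ and $\hat\E\EE_T(\theta)=1$. With $\hat\PP^v=\EE_T(\theta)\hat\PP$, we set
\[
\hat J(v)=\hat\E^v\Big[\int_0^T\!\!\int_Sl(t,\hat X_t,y,v_t(y))\,\mu(dy)\,dt+h(\hat X)\Big],\qquad \hat V=\inf_v\hat J(v).
\]
These definitions do not require (R).

\section{Representation by backward equations}

This section adapts known arguments to our data. Assumption \ref{ass:data} is in force.

\subsection{The Hamiltonian}

For $p=(t,x,y,z)$ let
\[
\Delta(p,u)=l(t,x,y,u)+\la z,r(t,x,y,u)\ra-\psi(p)\ge0 .
\]
The reduced Hamiltonian is $\hat\psi(t,x,z)=\int_S\psi(t,x,y,z(y))\,\mu(dy)$, for $z\in\HH$.

\begin{lemma}\label{lem:ham}
There is $\gamma>0$ such that $F=\psi(t,x,y,\cdot)$ satisfies
\begin{equation}\label{eq:F}
-\gamma(1+|z|^2)\le F(z)\le\gamma(1+|z|),\qquad |F(z)-F(z')|\le\gamma(1+|z|+|z'|)|z-z'|,
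\end{equation}
and
\begin{equation}\label{eq:r}
|r(t,x,y,u)|^2\le\gamma\big(1+|z|^2+\Delta(p,u)\big).
\end{equation}
The function $\hat\psi(t,x,\cdot)$ satisfies \eqref{eq:F} on $\HH$. For every $\delta>0$ there is a Borel map $u_\delta$ with $\Delta(p,u_\delta(p))\le\delta$.
\end{lemma}

\begin{proof}
We have $l+\la z,r\ra\ge\frac m2|r|^2-c-\frac1{2m}|z|^2$ and $|r(\cdot,u_\star)|^2\le2c/m$. This gives the growth bounds and \eqref{eq:r}. Next,
\[
\psi(t,x,y,z)-\psi(t,x,y,z')\le\Delta(t,x,y,z',u)+|z-z'|\,|r(t,x,y,u)|.
\]
Letting the first term on the right tend to $0$ and using \eqref{eq:r} gives the Lipschitz bound. The bounds on $\hat\psi$ follow from the Cauchy--Schwarz inequality.

The sets $\{p:\Delta(p,u)<\delta\}$, $u\in U$, form an open cover of a separable metric space. Choose a countable subcover, indexed by $u_1,u_2,\dots$, and let $u_\delta(p)$ be the first $u_j$ whose set contains $p$.
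\end{proof}

\subsection{BMO martingales and quadratic equations}

Let $N$ be a cylindrical Wiener process with respect to a filtration $(\mathcal G_t)$ that satisfies the usual conditions and has the representation property (R) with respect to $N$. Put
\[
\|\theta\|^2_{\rm BMO}=\sup_\tau\Big\|\E\Big[\int_\tau^T|\theta_t|^2dt\,\Big|\,\mathcal G_\tau\Big]\Big\|_\infty ,
\]
the supremum being over stopping times. We use three facts from \cite[Chapters 2 and 3]{Ka}. If $\|\theta\|_{\rm BMO}\le A$, then $\E(\int_0^T|\theta_t|^2dt)^2\le2A^4$, the process $\EE(\theta)$ is a martingale, and
\begin{equation}\label{eq:RH}
\E\big[(\EE_T(\theta)/\EE_t(\theta))^\nu\,\big|\,\mathcal G_t\big]\le C
\end{equation}
for some $\nu>1$ and $C$ that depend only on $A$.

\begin{lemma}\label{lem:bsde}
Let $F_t(z)$ be a progressive generator satisfying \eqref{eq:F}, and consider
\begin{equation}\label{eq:bsde}
dY_t=-F_t(Z_t)\,dt+\la Z_t,dN_t\ra.
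\end{equation}
\begin{enumerate}
\item Let $(Y,Z)$ and $(Y',Z')$ solve \eqref{eq:bsde} up to a stopping time $\tau\le T$, with $|Y|,|Y'|\le\kappa$ on $[0,\tau]$. There are $C,\alpha>0$, depending only on $\kappa,\gamma,T$, such that $\|Z1_{[0,\tau]}\|_{\rm BMO}\le C$ and
\[
|Y_0-Y_0'|^2+\E\int_0^\tau|Z_t-Z_t'|^2dt\le C\big(\E|Y_\tau-Y'_\tau|\big)^\alpha .
\]
\item For bounded $\mathcal G_T$-measurable $\xi$ there is a unique solution on $[0,T]$ with $Y$ bounded and $Y_T=\xi$. It satisfies $|Y|\le\|\xi\|_\infty+\gamma T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $|F_t(z)|\le2\gamma(1+|z|^2)$. For $\lambda=4\gamma+2$, the drift of $e^{\lambda Y}$ is therefore at least $\lambda e^{\lambda Y}(|Z|^2-2\gamma)$. Localizing and taking conditional expectations gives the BMO bound, for $Z$ and for $Z'$.

Let $D=Y-Y'$, stopped at $\tau$. Write $F(Z)-F(Z')=\la\theta,Z-Z'\ra$ on $[0,\tau]$, with $|\theta|\le\gamma(1+|Z|+|Z'|)1_{[0,\tau]}$. Then $\|\theta\|_{\rm BMO}\le C$, and $D$ is a bounded martingale under the measure with density $\EE_T(\theta)$. By \eqref{eq:RH}, $|D_t|^{\nu'}\le C\,\E[|D_\tau|^{\nu'}|\mathcal G_t]$, where $\nu'$ is the conjugate exponent. Doob's inequality and $|D|\le2\kappa$ give $\E\sup_t|D_t|^{2\nu'}\le C\,\E|D_\tau|$. Finally, by It\^o's formula and the second moment bound for BMO integrands,
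\[
D_0^2+\E\int_0^\tau|Z-Z'|^2dt=\E D_\tau^2+2\E\int_0^\tau D\,\big(F(Z)-F(Z')\big)dt\le C\big(\E\sup_t|D_t|^2\big)^{1/2}.
\]

(2) Uniqueness follows from (1) and its proof. For existence we repeat the argument of Kobylanski \cite{Ko}, since $N$ is infinite-dimensional. For $n\ge\gamma$ let
\[
F^n_t(z)=\sup_{z'}\{F_t(z')-n|z-z'|\}.
\]
These generators are Lipschitz, decrease to $F$, and are at most $\gamma(1+|z|)$. The Lipschitz theory \cite{PP}, which only uses martingale representation, gives solutions $(Y^n,Z^n)$ with terminal value $\xi$. By linearization, $|Y^n|\le\|\xi\|_\infty+\gamma T$ and $Y^n$ decreases to some $Y$. The BMO estimate above applies, so $Z^n\rightharpoonup Z$ weakly in $L^2$ along a subsequence. For $n<k$,
\[
F^n(Z^n)-F^k(Z^k)\le2\gamma\big(2+3|Z^n-Z^k|^2+5|Z^n-Z|^2+5|Z|^2\big).
\]
Let $\Theta$ solve $\frac12\Theta''-16\gamma\Theta'=1$ with $\Theta(0)=\Theta'(0)=0$. It\^o's formula for $\Theta(Y^n-Y^k)$ gives
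\[
\E\int_0^T\big(\tfrac12\Theta''-6\gamma\Theta'\big)(Y^n-Y^k)\,|Z^n-Z^k|^2dt\le2\gamma\,\E\int_0^T\Theta'(Y^n-Y^k)\big(2+5|Z^n-Z|^2+5|Z|^2\big)dt .
\]
The weights are bounded, nonnegative and converge pointwise as $k\to\infty$. Weak lower semicontinuity then yields
\[
\E\int_0^T|Z^n-Z|^2dt\le2\gamma\,\E\int_0^T\Theta'(Y^n-Y)(2+5|Z|^2)\,dt\longrightarrow0 .
\]
Hence $F^n(Z^n)\to F(Z)$ in $L^1$, and we can pass to the limit in the equation.
\end{proof}

\subsection{The value and the optimal controls}

Let $(Y^\e,Z^\e)$ and, if (R) holds, $(\hat Y,\hat Z)$ be the bounded solutions of
\begin{align}
dY^\e_t&=-\psi(t,X^\e_t,\zeta^\e_t,Z^\e_t)\,dt+\la Z^\e_t,dW_t\ra,& Y^\e_T&=h(X^\e),\label{eq:Ye}\\
d\hat Y_t&=-\hat\psi(t,\hat X_t,\hat Z_t)\,dt+\la\hat Z_t,dB_t\ra,&\hat Y_T&=h(\hat X).\label{eq:Yhat}
\end{align}
Both $Y^\e$ and $\hat Y$ are bounded by $\kappa_0=\|h\|_\infty+\gamma T$, and the BMO norms of $Z^\e$ are bounded uniformly in $\e$. We write
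\[
p^\e_t=(t,X^\e_t,\zeta^\e_t,Z^\e_t),\qquad\hat p_t(y)=(t,\hat X_t,y,\hat Z_t(y)).
\]

\begin{theorem}\label{thm:rep}
We have $V^\e=Y^\e_0$, and every admissible $u$ satisfies
\begin{equation}\label{eq:fund}
J^\e(u)=V^\e+\E^u\int_0^T\Delta(p^\e_t,u_t)\,dt .
\end{equation}
If $\uu$ is Borel and $\Delta(p,\uu(p))=0$ for all $p$, then $\uu(p^\e_t)$ is admissible and optimal. Under {\rm(R)}, $\hat V=\hat Y_0$ and the field $\uu(\hat p_t(y))$ is admissible and optimal for the reduced problem.
\end{theorem}

\begin{proof}
We treat the reduced problem; for the $\e$-problem, omit the integrals over $S$. Let $v$ be admissible, let $B^v=B-\int_0^\cdot\theta_t\,dt$, and let $\tau_n$ be the first time $\int_0^t\|\hat Z_s\|^2ds$ reaches $n$, capped at $T$. Then
\[
\hat Y_{\tau_n}+\int_0^{\tau_n}\!\!\int_Sl(t,\hat X_t,y,v_t(y))\,\mu(dy)dt=\hat Y_0+\int_0^{\tau_n}\!\!\int_S\Delta(\hat p_t(y),v_t(y))\,\mu(dy)dt+\int_0^{\tau_n}\la\hat Z_t,dB^v_t\ra .
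\]
Take expectations under $\hat\PP^v$. Since $\hat Y$ is bounded, $l\ge-c$ and $\Delta\ge0$, we can let $n\to\infty$. This gives $\hat J(v)=\hat Y_0+\hat\E^v\int_0^T\!\int_S\Delta\,d\mu\,dt$.

For $v_t(y)=u_\delta(\hat p_t(y))$, inequality \eqref{eq:r} shows that $\theta$ has finite BMO norm. So $v$ is admissible and $\hat J(v)\le\hat Y_0+\delta T$. The same argument applies to $\uu$, with $\delta=0$.
\end{proof}

\section{The convergence theorem}

\begin{definition}\label{def:ts}
Let $a^\e$ be progressive processes and $\hat a$ a field, with values in the same Polish space. We write $a^\e\ts\hat a$, and speak of \emph{two-scale convergence}, if for every observation and every bounded continuous $\Phi$
\begin{equation}\label{eq:ts}
\E\int_0^T\Phi(t,\Pi^\e,X^\e_t,\zeta^\e_t,a^\e_t)\,dt\longrightarrow\hat\E\int_0^T\!\!\int_S\Phi(t,\hat\Pi,\hat X_t,y,\hat a_t(y))\,\mu(dy)\,dt .
\end{equation}
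\end{definition}

After division by $T$, this is convergence in law of random variables on $\Omega\times[0,T]$ to a random variable on $\hat\Omega\times[0,T]\times S$. It is a strong notion, because the observations generate $\hat\F_T$. In the setting of \cite{FGPT} it amounts to convergence in measure; see the proof of Corollary \ref{cor:one}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:erg} hold and let $(\hat X,B)$ be a reduced model. The following are equivalent.
\begin{enumerate}
\item[(a)] Conditions {\rm(L)} and {\rm(R)} hold.
\item[(b)] $V^\e\to\hat V$ for all data satisfying Assumption \ref{ass:data}.
\item[(c)] $V^\e\to\hat V$ for all tracking data.
\end{enumerate}
Suppose that they hold, and fix data satisfying Assumption \ref{ass:data}.
\begin{enumerate}
\item[(i)] $Z^\e\ts\hat Z$, and $|Z^\e|^2$ is uniformly integrable on $\Omega\times[0,T]$.
\item[(ii)] Suppose that $\Delta(p,\uu(p))=0$ for a continuous map $\uu$. Then the optimal controls $u^\e_t=\uu(p^\e_t)$ and $\hat u_t(y)=\uu(\hat p_t(y))$ satisfy $u^\e\ts\hat u$.
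\item[(iii)] Suppose in addition that $r$ is continuous and that
\begin{equation}\label{eq:wp}
p_n\to p\ \text{ and }\ \Delta(p_n,u_n)\to0\quad\Longrightarrow\quad u_n\to\uu(p).
\end{equation}
Let $w^\e$ be any admissible controls with $J^\e(w^\e)-V^\e\to0$. Then $w^\e\ts\hat u$. This convergence also holds with $\PP,\hat\PP$ replaced by $\PP^{w^\e},\hat\PP^{\hat u}$, and the densities $d\PP^{w^\e}/d\PP$ are uniformly integrable. In particular, the finite-dimensional laws of the controlled slow variable converge to those of the optimally controlled reduced model.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:wp} holds for tracking data. It also holds if $U$ is a closed subset of $\R^n$, $l$ and $r$ are continuous, $l\to\infty$ as $|u|\to\infty$ uniformly in the other variables, and the minimizer is unique.

We will often use the following form of \cite[Theorem 3.2]{Bi}.
\begin{itemize}
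\item[(A)] Suppose that $\xi^{\e,n}\to\xi^n$ in law for each $n$, that $\xi^n\to\xi$ in law, and that
\[
\lim_n\limsup_\e\E[\operatorname{dist}(\xi^\e,\xi^{\e,n})\wedge1]=0 .
\]
Then $\xi^\e\to\xi$ in law.
\end{itemize}

\subsection{Averaging and simple fields}

\begin{lemma}\label{lem:avg}
Assume {\rm(L)} and Assumption \ref{ass:erg}, and fix an observation. Let $\Phi(t,\pi,x,y)$ be a bounded Borel map into $\R^j$ that is continuous at all points with $t$ outside a finite set. Then, in law,
\[
\Big(\Pi^\e,\int_0^T\Phi(t,\Pi^\e,X^\e_t,\zeta^\e_t)\,dt\Big)\longrightarrow\Big(\hat\Pi,\int_0^T\!\!\int_S\Phi(t,\hat\Pi,\hat X_t,y)\,\mu(dy)dt\Big).
\]
\end{lemma}

\begin{proof}
Consider the random probability measures
\[
\Lambda^\e=\frac1T\int_0^T\delta_{(t,X^\e_t,\zeta^\e_t)}\,dt,\qquad\hat\Lambda=\frac1T\int_0^T\delta_{(t,\hat X_t)}\otimes\mu\,dt .
\]
Define $\Lambda^{\e,n}$ and $\hat\Lambda^n$ in the same way, with the slow variable evaluated at $[t]_n=\frac Tn\lfloor nt/T\rfloor$.

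By Assumption \ref{ass:erg}, on each interval $I$ the measure $\int_I\delta_{(t,\zeta^\e_t)}dt$ converges weakly, in probability, to $1_I\,dt\otimes\mu$. To see this, pass to subsequences along which the assumption holds almost surely for rational $t$ and a countable convergence determining family of functions $\phi$. Together with (L), this gives $(\Pi^\e,\Lambda^{\e,n})\to(\hat\Pi,\hat\Lambda^n)$ in law.

Take a metric $d\le1$ on $K$ and the Wasserstein distance of a corresponding bounded product metric. The expected distance between $\Lambda^\e$ and $\Lambda^{\e,n}$ is at most $\frac1T\int_0^T\E\,d(X^\e_t,X^\e_{[t]_n})\,dt$. By (L) and dominated convergence, this tends to the same expression for $\hat X$, which vanishes as $n\to\infty$. By (A), $(\Pi^\e,\Lambda^\e)\to(\hat\Pi,\hat\Lambda)$ in law.

The map $(\pi,\Lambda)\mapsto\int\Phi(t,\pi,x,y)\,d\Lambda$ is continuous at every point where the time marginal of $\Lambda$ has no atoms. The continuous mapping theorem concludes the proof.
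\end{proof}

A \emph{simple field} and its \emph{lift} to the $\e$-system are
\begin{equation}\label{eq:simple}
\hat\theta_t(y)=\sum_{i=1}^n1_{(s_i,s_i']}(t)\,a_i(\hat\Pi)\,\varphi_i(y),\qquad
\theta^\e_t=\sum_{i=1}^n1_{(s_i,s_i']}(t)\,a_i(\Pi^\e)\,\varphi_i(\zeta^\e_t).
\end{equation}
Here $\varphi_i\in C_b(S;H)$, and $a_i$ is a bounded continuous real function of those coordinates of an observation whose times are at most $s_i$. The lift is progressive, and it is bounded uniformly in $\e$.

Simple fields are dense among square integrable fields. Indeed, step processes are dense, and after a small shift in time their coefficients can be taken measurable for the natural filtration of $(\hat X,B)$. Such coefficients are $L^2$-limits of bounded continuous functions of finitely many coordinates. Finally, $C_b(S;H)$ is dense in $\HH$.

For the lift we have
\begin{equation}\label{eq:int}
\int_0^t\la\theta^\e_s,dW_s\ra=\sum_ia_i(\Pi^\e)\big(M^\e_{s_i'\wedge t}(\varphi_i)-M^\e_{s_i\wedge t}(\varphi_i)\big).
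\end{equation}
This is a continuous function of an enlarged observation, and the same function gives $\int_0^t\la\hat\theta_s,dB_s\ra$. From now on, observations are enlarged whenever needed.

\subsection{Sufficiency and convergence of the controls}

We assume (a) and prove (b) and (i)--(iii).

\medskip\noindent\emph{Step 1: a forward solution with almost the right terminal value.}
Choose simple fields $\hat Z^n\to\hat Z$ in $L^2$, with lifts $Z^{\e,n}$. Define
\begin{align*}
\hat Y^n_t&=\hat Y_0-\int_0^t\hat\psi(s,\hat X_s,\hat Z^n_s)\,ds+\int_0^t\la\hat Z^n_s,dB_s\ra,\\
Y^{\e,n}_t&=\hat Y_0-\int_0^t\psi(s,X^\e_s,\zeta^\e_s,Z^{\e,n}_s)\,ds+\int_0^t\la Z^{\e,n}_s,dW_s\ra .
\end{align*}
The constant $\hat Y_0$ is deterministic by (R). By \eqref{eq:F} and Doob's inequality, $\hat\E\sup_t|\hat Y^n_t-\hat Y_t|\to0$.

For fixed $n$, Lemma \ref{lem:avg} and \eqref{eq:int} show that the finite-dimensional laws of $Y^{\e,n}$ converge to those of $\hat Y^n$, jointly with any observation. The drift and the integrand of $Y^{\e,n}$ are bounded uniformly in $\e$, so these processes are tight in $C([0,T])$. Hence $(h(X^\e),Y^{\e,n})\to(h(\hat X),\hat Y^n)$ in law in $\R\times C([0,T])$. Since $|\hat Y|\le\kappa_0$ and $\hat Y_T=h(\hat X)$, the portmanteau theorem gives
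\begin{equation}\label{eq:delta}
\lim_n\limsup_\e\delta_{\e,n}=0,\qquad
\delta_{\e,n}:=\PP\big(\sup_t|Y^{\e,n}_t|\ge\kappa_0+1\big)+\E\big[|Y^{\e,n}_T-h(X^\e)|\wedge1\big].
\end{equation}

\medskip\noindent\emph{Step 2: proof of (b), (i) and (ii).}
Let $\tau=\tau^{\e,n}$ be the first time $|Y^{\e,n}|$ reaches $\kappa_0+1$, capped at $T$. On $[0,\tau]$ the processes $Y^\e$ and $Y^{\e,n}$ solve the same equation and are bounded by $\kappa_0+1$. Moreover $\E|Y^\e_\tau-Y^{\e,n}_\tau|\le(2\kappa_0+1)\delta_{\e,n}$. Lemma \ref{lem:bsde}(1) applies with constants independent of $\e$ and $n$. The BMO bound also gives $\E\int_\tau^T|Z^\e_t|^2dt\le C\,\PP(\tau<T)$. Therefore
\begin{equation}\label{eq:key}
|Y^\e_0-\hat Y_0|^2+\E\int_0^T\big|Z^\e_t-1_{[0,\tau]}(t)Z^{\e,n}_t\big|^2dt\le C\big(\delta_{\e,n}^\alpha+\delta_{\e,n}\big).
\end{equation}
By \eqref{eq:delta} and Theorem \ref{thm:rep}, $V^\e\to\hat V$.

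For fixed $n$ the process $Z^{\e,n}$ is bounded uniformly in $\e$. Thus \eqref{eq:key} implies that $|Z^\e|^2$ is uniformly integrable. Lemma \ref{lem:avg} gives $Z^{\e,n}\ts\hat Z^n$. By \eqref{eq:key} and $\PP(\tau<T)\le\delta_{\e,n}$, we can apply (A) on the product spaces, and obtain $Z^\e\ts\hat Z$. This proves (i). Statement (ii) follows by the continuous mapping theorem.

\medskip\noindent\emph{Step 3: asymptotically optimal controls.}
Let $w^\e$ be as in (iii). Put
\[
\Delta^\e_t=\Delta(p^\e_t,w^\e_t),\qquad\theta^\e_t=r(t,X^\e_t,\zeta^\e_t,w^\e_t).
\]
By \eqref{eq:fund}, $\E^{w^\e}\int_0^T\Delta^\e_t\,dt\to0$. In particular, for small $\e$ the integral is finite a.s.\ under the equivalent measures $\PP^{w^\e}$ and $\PP$. We claim that
\begin{equation}\label{eq:gap}
\int_0^T\Delta^\e_t\,dt\to0\quad\text{in $\PP$-probability}.
\end{equation}

Fix $\delta\in(0,1]$, and let $\rho$ be the first time $\int_0^t\Delta^\e_s\,ds$ reaches $\delta$, capped at $T$. The event $A=\{\int_0^T\Delta^\e_t\,dt\ge\delta\}$ belongs to $\F_\rho$. By \eqref{eq:r}, $\E\int_0^\rho|\theta^\e_t|^2dt\le C$, so $\E|\log\EE_\rho(\theta^\e)|\le C$. For every $L>0$,
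\[
\PP(A)\le\PP\big(\EE_\rho(\theta^\e)\le e^{-L}\big)+e^L\,\PP^{w^\e}(A)\le C/L+e^L\,\PP^{w^\e}(A).
\]
Letting $\e\to0$ and then $L\to\infty$ proves \eqref{eq:gap}.

By (i), the laws of $p^\e$ on $\Omega\times[0,T]$ are tight. By \eqref{eq:wp} and the continuity of $\uu$, the distance from $u$ to $\uu(p)$ tends to $0$ as $\Delta(p,u)\to0$, uniformly for $p$ in a compact set. So the distance between $w^\e$ and $u^\e$ tends to $0$ in measure, and $w^\e\ts\hat u$.

\medskip\noindent\emph{Step 4: the controlled measures.}
Since $r$ is continuous, $\theta^\e\ts\hat\theta$, where $\hat\theta_t(y)=r(t,\hat X_t,y,\hat u_t(y))$. This field is square integrable by \eqref{eq:r}. Choose simple fields $\hat\theta^n\to\hat\theta$ in $L^2$, with lifts $\theta^{\e,n}$. By \eqref{eq:r}, there is a constant $C_n$ such that for all $L>0$
\[
|\theta^\e-\theta^{\e,n}|^2\le|\theta^\e-\theta^{\e,n}|^2\wedge L+\big(C_n+2\gamma|Z^\e|^2-L\big)^++2\gamma\Delta^\e .
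\]
We pass to the limit in the first term by two-scale convergence; the finitely many time discontinuities of the test function are not charged by the limit law. The second term is handled by uniform integrability, letting $L\to\infty$, and the third by \eqref{eq:gap}. We obtain
\[
\limsup_\e\E\Big[1\wedge\int_0^T|\theta^\e_t-\theta^{\e,n}_t|^2dt\Big]\le\hat\E\int_0^T\|\hat\theta_t-\hat\theta^n_t\|^2dt .
\]
The variables $\int_0^T|\theta^\e_t|^2dt$ are tight, by \eqref{eq:r} and \eqref{eq:gap}. Lenglart's inequality and the Cauchy--Schwarz inequality now give
\[
\lim_n\limsup_\e\E\big[1\wedge|\log\EE_T(\theta^\e)-\log\EE_T(\theta^{\e,n})|\big]=0 .
\]

By \eqref{eq:int} and Assumption \ref{ass:erg}, there is a continuous function $\Psi_n$ such that $\log\EE_T(\hat\theta^n)=\Psi_n(\hat\Pi)$ and $\log\EE_T(\theta^{\e,n})-\Psi_n(\Pi^\e)\to0$ in probability. By (A), the convergence in law that defines $w^\e\ts\hat u$ holds jointly with $\EE_T(\theta^\e)\to\EE_T(\hat\theta)$. These densities are nonnegative and all have mean one, so they are uniformly integrable. We may therefore insert them in \eqref{eq:ts}, which proves (iii). \qed

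\subsection{Necessity}

Clearly (b) implies (c). We assume (c) and prove (a). The argument combines the entropy formula behind \cite{BD} with the closedness of spaces of stochastic integrals, as in \cite{JY}.

Fix $\varphi\in C_b([0,T]\times S;H)$ and write $V^\e(h)$, $\hat V(h)$ for the values of the tracking problems. Put $D^\e=\EE_T(\varphi(\cdot,\zeta^\e))$ and $\hat D=\EE_T(\varphi)$. By \eqref{eq:Ye} and Example \ref{ex:track}, $e^{-Y^\e}$ is a bounded martingale under $D^\e\PP$. Hence
\begin{equation}\label{eq:log}
V^\e(h)=-\log\E\big[D^\e e^{-h(X^\e)}\big].
\end{equation}
Let $\xi=\hat De^{-h(\hat X)}/\hat\E[\hat De^{-h(\hat X)}]$. For an admissible $v$ with finite cost,
\[
\log\frac{\EE_T(v)}{\hat D}=\int_0^T\la v_t-\varphi_t,dB^v_t\ra+\frac12\int_0^T\|v_t-\varphi_t\|^2dt,
\]
and the stochastic integral has mean zero under $\hat\PP^v$. Writing $\operatorname{Ent}$ for relative entropy, we get
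\begin{equation}\label{eq:ent}
\hat J(v)=-\log\hat\E\big[\hat De^{-h(\hat X)}\big]+\operatorname{Ent}(\hat\PP^v\,|\,\xi\hat\PP).
\end{equation}

\medskip\noindent\emph{Proof of {\rm(L)}.}
By \eqref{eq:ent} and the choice $v=\varphi$,
\[
-\log\hat\E[\hat De^{-\lambda h(\hat X)}]\le\hat V(\lambda h)\le\lambda\hat\E[\hat Dh(\hat X)] .
\]
So $\hat V(\lambda h)=\lambda\hat\E[\hat Dh(\hat X)]+O(\lambda^2)$. By \eqref{eq:log}, $V^\e(\lambda h)=\lambda\E[D^\e h(X^\e)]+O(\lambda^2)$, uniformly in $\e$. Letting $\e\to0$ and then $\lambda\downarrow0$ gives
\begin{equation}\label{eq:lin}
\E[D^\e h(X^\e)]\to\hat\E[\hat Dh(\hat X)].
\end{equation}
By Assumption \ref{ass:erg}, $\int_0^T|\varphi(t,\zeta^\e_t)|^2dt\to\int_0^T\|\varphi_t\|^2dt$, boundedly and in probability. Also, $D^\e$ is bounded in $L^2$. Thus \eqref{eq:lin} remains true if the terms $\frac12\int|\varphi|^2dt$ are removed from the exponentials.

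Take $\varphi(t,y)=\sum_i\lambda_i\eta_i(t)\varphi_i(y)$ with $\eta_i$ continuous and $\lambda_i\in\R$, and take $h>0$. The continuity theorem for Laplace transforms shows that the laws of $(\int_0^T\eta_i\,dM^\e(\varphi_i))_i$, weighted by $h(X^\e)$, converge weakly. Since $h$ is arbitrary,
\[
\Big(X^\e_{t_i},\int_0^T\eta_i\,dM^\e(\varphi_i)\Big)_i\to\Big(\hat X_{t_i},\int_0^T\eta_i\,dB(\varphi_i)\Big)_i\quad\text{in law}.
\]
Now let $\eta_i\to1_{[0,t_i]}$ in $L^2(0,T)$. The error in the stochastic integrals is small in $L^2$, uniformly in $\e$, so (A) gives (L).

\medskip\noindent\emph{Proof of {\rm(R)}.}
Apply \eqref{eq:lin} to $e^{-h}$. With \eqref{eq:log} and (c), it gives $\hat V(h)=-\log\hat\E[\hat De^{-h(\hat X)}]$. By \eqref{eq:ent} and Pinsker's inequality, a minimizing sequence $v^n$ satisfies $\EE_T(v^n)\to\xi$ in $L^1$.

Let $\xi_t=\hat\E[\xi|\hat\F_t]$. Doob's inequality gives $\sup_t|\EE_t(v^n)-\xi_t|\to0$ in probability. So $(\xi_t)$ is continuous, $\xi_0=1$, and the quadratic variation of $\EE(v^n)-\xi_\cdot$ tends to $0$ in probability. Write the Kunita--Watanabe decomposition
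\[
\xi_t=1+\int_0^t\la Z_s,dB_s\ra+N_t,
\]
with $N$ orthogonal to $B$. Since $\EE(v^n)-1$ is a stochastic integral with respect to $B$, the quadratic variation of $N$ is at most that of $\EE(v^n)-\xi_\cdot$. Hence $N=0$, and $\xi$ has the representation required in (R).

The variables that have this representation form a closed subspace of $L^2(\hat\F_T)$. We have shown that it contains $h(\hat X)\exp\int_0^T\la\varphi_t,dB_t\ra$ for all $\varphi$ and all $h$, since each $h$ is a difference of two functions of the form $e^{-h'}$. By uniqueness of Laplace transforms and a monotone class argument, these variables are total. This proves (R) and completes the proof of Theorem \ref{thm:main}. \qed

\section{Examples and applications}

\subsection{Limits driven by the original noise}

\begin{corollary}\label{cor:one}
Let $S$ be a single point, let $B=W$, and let $\hat X$ be continuous and $(\F_t)$-adapted. Then $V^\e\to\hat V$ for all data satisfying Assumption \ref{ass:data} if and only if $X^\e_t\to\hat X_t$ in probability for every $t$.

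In that case, suppose that $U$ is a Hilbert space and that $\uu$ is a continuous minimizer with $|\uu(p)|\le C(1+|z|)$. Then $\E\int_0^T|u^\e_t-\hat u_t|^2dt\to0$.
\end{corollary}

\begin{proof}
Condition (R) holds, and convergence in probability implies (L). Conversely, (L) gives $\E[\eta\,\phi(X^\e_t)]\to\E[\eta\,\phi(\hat X_t)]$ for $\phi\in C_b(K)$ and for $\eta$ a bounded continuous function of finitely many coordinates of $W$. By density this extends to all $\eta\in L^1(\F_T)$. Taking $\eta=\phi(\hat X_t)$ and expanding the square, we find $\E|\phi(X^\e_t)-\phi(\hat X_t)|^2\to0$ for every $\phi$. This is convergence in probability.

The same argument on $\Omega\times[0,T]$ turns $u^\e\ts\hat u$ into convergence in measure. By Theorem \ref{thm:main}(i), $|u^\e|^2$ is uniformly integrable, so the convergence holds in $L^2$.
\end{proof}

\begin{remark}
Corollary \ref{cor:one} contains \cite[Theorem 4.2]{FGPT}. The data of that paper satisfy Assumption \ref{ass:data}, by its Corollary 3.1. Its minimizer is continuous and has linear growth in $z$; its Hamiltonian is written with the opposite sign of $z$.

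Admissibility is defined there by stopping, but the value is the same. The bound imposed in \cite{FGPT} on the stopped controls bounds the entropies of the stopped densities, which are therefore uniformly integrable. So those controls are admissible in our sense, with the same cost. Conversely, for those data the feedbacks $u_\delta(p^\e_t)$ are bounded by $C(1+|Z^\e_t|)$ and have finite cost, so they belong to the class of \cite{FGPT}.

The necessity part of the corollary refers to our larger class of data, which may depend on time.
\end{remark}

\subsection{Quadratic forcing by the fast modes}

We return to \eqref{eq:climate}, with $K=\R^d$, $S=H$ and $\mu=\mathcal N(0,\frac12GG^*)$. We take $\beta(x)$ symmetric and define
\begin{gather*}
\chi(x,y)=\sigma(x)y+\tfrac12\beta(x)[y,y],\qquad\Sigma(x,y)=D_y\chi(x,y)\,G=\big(\sigma(x)+\beta(x)[y,\cdot\,]\big)G,\\
b^\sharp=b+(D_x\chi)f+(D_y\chi)q,\qquad\hat b(x)=\int_Hb^\sharp(x,y)\,\mu(dy).
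\end{gather*}
For $z\in\HH$ let $\hat\Sigma(x)z=\int_H\Sigma(x,y)z(y)\,\mu(dy)$. The reduced model is the strong solution of
\begin{equation}\label{eq:red}
d\hat X_t=\hat b(\hat X_t)\,dt+\hat\Sigma(\hat X_t)\,dB_t,\qquad\hat X_0=x_0.
\end{equation}
Under $\hat\PP^v$ it acquires the drift displayed in the introduction.

\begin{Assumption}\label{ass:climate}
The maps $\sigma$ and $\beta$ are of class $C^2$, with values in the bounded linear and the bounded symmetric bilinear maps into $\R^d$. For every $R$ there are $C,n$ such that, for $|x|,|x'|\le R$,
\[
|b(x,y)-b(x',y')|+|q(x,y)-q(x',y')|\le C(1+|y|+|y'|)^n(|x-x'|+|y-y'|).
\]
The solutions of \eqref{eq:climate}, and those of \eqref{eq:red} from any initial point, do not explode.
\end{Assumption}

For instance, the assumption holds if $\sigma,\beta\in C^2_b$, $b$ is a Lipschitz function of $x$ alone, and $q(x,y)=q_0[y,y]$ with $q_0$ bounded, bilinear and such that $\la q_0[y,y],y\ra=0$.

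\begin{theorem}\label{thm:climate}
Under Assumption \ref{ass:climate}, the system \eqref{eq:climate} and the reduced model \eqref{eq:red} satisfy Assumption \ref{ass:erg}, {\rm(L)} and {\rm(R)}. Hence all conclusions of Theorem \ref{thm:main} apply. In the situation of Theorem \ref{thm:main}{\rm(iii)}, the controlled slow variables converge in law in $C([0,T];\R^d)$.
\end{theorem}

\begin{proof}
Condition (R) holds because $\hat X$ is a strong solution. For (L) we use the classical corrector method \cite{PSV}.

Let $O^\e$ solve the fast equation with $q=0$. It is a time-rescaled Ornstein--Uhlenbeck process, so it satisfies Assumption \ref{ass:erg} and has moments bounded uniformly in $t$ and $\e$. Splitting $[0,T]$ into intervals of length $\e$ gives $\E\sup_{t\le T}|O^\e_t|^j\le C_j/\e$ for every $j$. Hence $\e^a\sup_{t\le T}|O^\e_t|\to0$ in probability for every $a>0$.

We have $-D_y\chi\,y+\frac12\operatorname{Tr}(GG^*D_y^2\chi)=-f$. By It\^o's formula, $\tilde X^\e=X^\e+\sqrt\e\,\chi(X^\e,\zeta^\e)$ therefore satisfies
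\begin{equation}\label{eq:corr}
d\tilde X^\e_t=\big(b^\sharp+\sqrt\e\,(D_x\chi)b\big)(X^\e_t,\zeta^\e_t)\,dt+\Sigma(X^\e_t,\zeta^\e_t)\,dW_t,\qquad\tilde X^\e_0=x_0 .
\end{equation}

\emph{Localization.} Fix $R>|x_0|$. Let $\rho$ be the first time that $|X^\e|=R+1$ or $|\zeta^\e-O^\e|=1$, capped at $T$. Since
\[
\zeta^\e_t-O^\e_t=\e^{-1/2}\int_0^te^{-(t-s)/\e}q(X^\e_s,\zeta^\e_s)\,ds,
\]
there are $C,n$ depending on $R$ such that
\begin{equation}\label{eq:close}
\sup_{t\le\rho}\big(|\zeta^\e_t-O^\e_t|+|\tilde X^\e_t-X^\e_t|\big)\le C\sqrt\e\,\big(2+\sup_{t\le T}|O^\e_t|\big)^n\to0\quad\text{in probability}.
\end{equation}
On $[0,\rho]$ the coefficients in \eqref{eq:corr} are bounded by $C(2+|O^\e_t|)^n$. By Kolmogorov's criterion $\tilde X^\e_{\cdot\wedge\rho}$ is tight in $C([0,T];\R^d)$, and so is $X^\e_{\cdot\wedge\rho}$.

\emph{Averaging.} Let $\Phi(x,y)$ be continuous. Suppose that on each ball in $x$, both $\Phi$ and its Lipschitz constant in $x$ are polynomially bounded in $y$. Put $\bar\Phi(x)=\int\Phi(x,y)\mu(dy)$. We claim that
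\begin{equation}\label{eq:avg}
\sup_{t\le\rho}\Big|\int_0^t\big(\Phi(X^\e_s,\zeta^\e_s)-\bar\Phi(\tilde X^\e_s)\big)ds\Big|\to0\quad\text{in probability}.
\end{equation}
By \eqref{eq:close}, the process equal to $\zeta^\e$ on $[0,\rho]$ and to $O^\e$ afterwards satisfies Assumption \ref{ass:erg}: first for Lipschitz test functions, and hence for all bounded continuous ones. Its moments are bounded, so the time averages of $\Phi(x,\cdot)$ along it converge for each $x$. By equicontinuity, the convergence is uniform in $t\le T$ and $|x|\le R+1$. Now freeze $X^\e_{\cdot\wedge\rho}$ on a time grid. By tightness and the Lipschitz bound, the error vanishes in probability with the mesh, uniformly in $\e$. Finally, \eqref{eq:close} allows us to replace $\bar\Phi(X^\e)$ by $\bar\Phi(\tilde X^\e)$. This proves \eqref{eq:avg}.

\emph{Identification of the limit.} Fix $\varphi_1,\dots,\varphi_k\in C_b(H;H)$ and put
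\[
N^\e=(\tilde X^\e,M^\e(\varphi_1),\dots,M^\e(\varphi_k)).
\]
Its diffusion coefficient is $\Xi(X^\e,\zeta^\e)$, where $\Xi(x,y)=(\Sigma(x,y),\varphi_1(y)^*,\dots,\varphi_k(y)^*)$. Let $a(x)=\int\Xi\Xi^*(x,y)\,\mu(dy)$.

The process $\hat N=(\hat X,B(\varphi_1),\dots,B(\varphi_k))$ solves the martingale problem with drift $(\hat b,0)$ and diffusion matrix $a$. This problem is well posed. Indeed, $\hat b$ is locally Lipschitz, the $C^2$ matrix $a$ has a locally Lipschitz square root \cite[Theorem 5.2.3]{SV}, and there is no explosion.

Let $\tau_R$ be the exit time of $N^\e$ from the ball of radius $R$. By \cite[Chapter 7, Theorem 4.1]{EK}, the continuous semimartingales $N^\e$ converge in law to $\hat N$ provided that the following holds for all $T$ and $R$. Uniformly on $[0,T\wedge\tau_R]$ and in probability, the drift and the quadratic variation of $N^\e$ differ by $o(1)$ from $\int_0^\cdot(\hat b,0)(\tilde X^\e_s)ds$ and $\int_0^\cdot a(\tilde X^\e_s)ds$. By \eqref{eq:close}, $\PP(\rho<T\wedge\tau_R)\to0$. The condition thus follows from \eqref{eq:avg}, applied to $b^\sharp$ and $\Xi\Xi^*$; the term with $\sqrt\e$ in \eqref{eq:corr} is negligible by the moment bounds.

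It follows that $\limsup_\e\PP(\rho<T)\to0$ as $R\to\infty$. Hence the left side of \eqref{eq:close} tends to $0$ in probability also with $\rho$ replaced by $T$. This gives Assumption \ref{ass:erg}, condition (L), and tightness of $X^\e$ in $C([0,T];\R^d)$. In the situation of Theorem \ref{thm:main}(iii) the densities are uniformly integrable, so tightness also holds under the controlled measures.
\end{proof}

\subsection{Controls must follow the fast variable}\label{sec:fast}

Take $d=1$, $H=U=\R$, $G=\sqrt2$, $\beta(x)[y,y]=y^2$ and $b=q=\sigma=0$. Then $\mu=\mathcal N(0,1)$ and $dX^\e_t=\e^{-1/2}((\zeta^\e_t)^2-1)dt$. The limit is $\hat X=x_0+\sqrt2\,\tilde B$, where $\tilde B=B(y\mapsto y)$. The Brownian motion $\tilde B$ is independent of $B(1)$, which is the limit of $W$. So $X^\e_T$ does not converge in probability, since its limit would be both a function of $W$ and independent of $W$.

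Let $r=u$ and $l=\frac12u^2+|u|$. Let $h$ be a bounded, nondecreasing, nonconstant function of $X_T$ with Lipschitz constant at most $1/\sqrt2$. These data satisfy all the cost hypotheses of \cite{FGPT}.

There are two natural reduced problems with controls that do not depend on $y$. In the first, the control shifts the limit of $W$ and has no effect on $\hat X$. In the second, it shifts $\tilde B$ and lowers the expected terminal cost by at most the expectation of $\int_0^T|u_t|dt$, which does not exceed the running cost. Both problems have value $\hat\E h(\hat X_T)$. However,
\[
\lim_{\e\to0}V^\e=\hat V<\hat\E h(\hat X_T).
\]
To see this, let $\kappa>0$ be the derivative of $\hat\E h(\hat X_T)$ with respect to $x_0$, and take $v_t(y)=-a\operatorname{sign}(y)1_{\{|y|>R\}}$ with $a\ge0$. Then
\[
\frac{d}{da}\hat J(v)\Big|_{a=0+}=T\int_{|y|>R}\big(1-\sqrt2\,\kappa|y|\big)\,\mu(dy),
\]
which is negative if $\sqrt2\,\kappa R>1$. The controller gains by acting only during large excursions of the fast variable.

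\subsection{The quadratic lower bound is needed}

The following example reflects the loss of compactness for superquadratic BSDEs found in \cite{DHB}. Let $S$ be a point, $K=H=U=\R$ and $r=u$. Let $l=l(u)\ge0$ satisfy $l(0)=0$ and $l(a_n)/a_n^2\to0$ for some sequence $a_n\to\infty$. Choose $\e_n\to0$ with $a_n^2\e_n\to\infty$ and $l(a_n)\e_n\to0$, and put
\[
X^{\e_n}_t=1_{\{t\ge\e_n\}}1_{\{W_{\e_n}>a_n\e_n/2\}},\qquad h(X)=(1-|X_T|)^+ .
\]
Then $X^{\e_n}_t\to0$ in probability, so (L) and (R) hold with $\hat X=0$, and $\hat V=1$. Under the control $a_n1_{[0,\e_n]}$, the probability that $X^{\e_n}_T=1$ tends to one, while the running cost tends to zero. Thus $V^{\e_n}\to0$. The bound $l\ge m|r|^2-c$ in Assumption \ref{ass:data} therefore cannot be replaced by any subquadratic one.

\end{document}
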